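# Local Correlation via the Product of Quantile Partial Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantile Partial Effect (QPE) is the slope of the conditional quantile curve through a point. Chen, Sun and Du orient a causal edge by comparing the QPE of $Y$ given $X$ with that of $X$ given $Y$. We study their product $R$, the nonparametric counterpart of the identity $\beta_{Y|X}\beta_{X|Y}=\rho^2$ for regression slopes. We prove that every smooth function from the open unit square to $(0,1)$, whatever its boundary behaviour, is the QPE product of exactly two smooth copulas with positive density, one increasing and one decreasing. In this range the product can therefore be prescribed freely, and together with the margins and a sign it determines both of its factors. The increasing copula depends monotonically on $R$ and is Lipschitz in Fisher's transform of $\sqrt R$. Under monotone dependence, the squared maximal correlation lies between $\inf R$ and $\sup R$. In any dimension, the QPE products are constant exactly when the copula is Gaussian.

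## 1 Introduction

Bivariate causal discovery fits a restricted model in both directions and keeps the direction that fits. Linear non-Gaussian (Shimizu et al., 2006), additive noise (Hoyer et al., 2008) and post-nonlinear models (Zhang & Hyvärinen, 2009) are all used in this way. Xi et al. (2025) described such models by a causal velocity, and Chen et al. (2025) identified this velocity with an observational quantity, the QPE. Every smooth joint law thus carries two QPEs, and this literature asks when both can have a simple form.

In least squares, the two slopes multiply to the squared correlation. This suggests a different question: **what does the product of the two QPEs say about the law, and which functions can it be?**

The closest statistic is the quantile correlation of Choi & Shin (2018). It is the geometric mean of two *linear* quantile regression slopes at a common level, and it depends on the margins. The function $\partial_x\partial_y\log p$ of Holland & Wang (1987) determines the law given the margins, but it is not on a correlation scale and acquires Jacobian factors when the margins change. Tjøstheim et al. (2022) survey other local dependence measures.

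We show that the QPE product is a margin-free local squared correlation. It orders and identifies copulas (Theorem 3.4). Our main result is that every smooth function with values in $(0,1)$ is realized (Theorem 3.6). We then derive consequences for causal orientation and classical dependence coefficients (Section 4), and a characterization of multivariate Gaussian copulas (Section 5).

Analytically, we solve the degenerate elliptic equation $C_{uu}C_{vv}=k(u,v)\,C_{uv}^2$ among copulas. For constant $k$, this equation appears in proofs of Gaussian noise stability (Mossel & Neeman, 2015). Ivanisvili & Volberg (2015) describe its local solutions and show that the Gaussian copula is its least supersolution with copula boundary values, which gives Corollary 3.5(ii) below. To our knowledge, the interpretation through quantile slopes, the opposite bound and the theory for variable $k$ are new. Our comparison proof uses Alexandrov's gradient-image argument. Our interior estimate is of Pogorelov type, with a localization device that Mooney & Savin (2019) used for $u_{11}u_{22}=1$.

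## 2 Preliminaries

**Notation and General Assumptions.** Smooth means $C^\infty$, and subscripts $u,v$ denote partial derivatives. A law is *regular* if its density is smooth and positive on a product of open intervals, and its marginal densities and conditional distribution functions are smooth there. We write $S=(0,1)^2$ and use rank coordinates $u=F_X(x)$, $v=F_Y(y)$.

**Copulas.** A copula $C$ (Nelsen, 2006) is *regular* if it is smooth on $S$ and its density $c=C_{uv}$ is positive there. No differentiability is assumed on $\partial S$. A regular copula is *increasing* if $C_{uu},C_{vv}\le0$, so that each variable is stochastically increasing in the other. It is *decreasing* if $C_{uu},C_{vv}\ge0$. The reflection $u-C(u,1-v)$ exchanges these classes, and the survival copula $u+v-1+C(1-u,1-v)$ preserves them. The Gaussian copula is denoted by $G_\rho$, with $G_0=uv$.

**Quantile Partial Effect.** Following Chen et al. (2025), the QPE of $Y$ given $\boldsymbol X$ is
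$$\boldsymbol\psi_{Y|\boldsymbol X}=-\nabla_{\boldsymbol x}F_{Y|\boldsymbol X}\big/p_{Y|\boldsymbol X}.$$
For a pair $(X,Y)$, the uniform variables $U_Y=F_{Y|X}(Y|X)$ and $U_X=F_{X|Y}(X|Y)$ are the exogenous noises of the monotone structural models in the two directions.

## 3 The QPE Product as a Local Correlation

### 3.1 Definition and Equivalent Concepts

**Definition 3.1 (QPE Product).** The QPE product is $R=\psi_{Y|X}\,\psi_{X|Y}$, regarded as a function of $(u,v)\in S$.

Put $\psi=-C_{uu}/c$ and $\tilde\psi=-C_{vv}/c$. Since $F_{Y|X}=C_u$ and $F_{X|Y}=C_v$, we have $\psi_{Y|X}=\psi\,p_X/p_Y$ and $\psi_{X|Y}=\tilde\psi\,p_Y/p_X$. The margins cancel in the product.

**Proposition 3.2 (QPE Product from the Copula).** $R=\psi\tilde\psi=C_{uu}C_{vv}/c^2$.

If $R>0$ on $S$, neither factor changes sign, so $C$ is increasing or decreasing. Reflection replaces $R(u,v)$ by $R(u,1-v)$.

*Table 1: QPEs of standard copulas, obtained by differentiation. In each case $0<R<1$.*

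| Copula | $\psi$ | $R$ |
|---|---|---|
| Gaussian, $0<\rho<1$ | $\rho\,\Phi'(\Phi^{-1}(v))/\Phi'(\Phi^{-1}(u))$ | $\rho^2$ |
| Clayton, $\theta>0$ | $v(1-v^\theta)/u$ | $(1-u^\theta)(1-v^\theta)$ |
| Frank, $\theta>0$ | $a(v)=\frac{(1-e^{-\theta v})(1-e^{-\theta(1-v)})}{1-e^{-\theta}}$ | $a(u)a(v)$ |
| Farlie–Gumbel–Morgenstern, $0<\theta\le1$ | $2\theta v(1-v)/c$ | $4\theta^2uv(1-u)(1-v)/c^2$ |

The product also governs the map $\nabla C$, which sends the observed ranks to $(U_Y,U_X)$.

**Proposition 3.3 (QPE Product from the Two Noises).** Let $C$ be increasing with $R<1$. Then $\nabla C:S\to S$ is injective, and
$$\iint_S c^2(1-R)=\operatorname{area}\nabla C(S)\le1.\tag{1}$$
Moreover, with $I$ denoting mutual information,
$$I(X;Y)+I(U_Y;U_X)=-\mathbb E\log(1-R).$$

### 3.2 Identifiability by the QPE Product

When $0\le R<1$, let $z=\operatorname{artanh}\sqrt R$ be the local Fisher transform.

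**Theorem 3.4 (Comparison).** Let $C$ be regular and $C'$ increasing, with products $R$ and $R'$.

**(i)** If $R\le\min(R',1)$ on $S$, then $C\le C'$.

**(ii)** If $C$ is also increasing and $R,R'<1$, then $\sup(C-C')\le8^{-1/2}\sinh\big(\sup(z-z')_+\big)$.

In particular, an increasing copula with $R\le1$ is determined by $R$.

**Corollary 3.5 (Gaussian Bounds).** Let $C$ be regular and $0\le\rho<1$.

**(i)** If $R\le\rho^2$, then $G_{-\rho}\le C\le G_\rho$.

**(ii)** If $C$ is increasing and $R\ge\rho^2$, then $C\ge G_\rho$.

**(iii)** Always $\inf R<1$, and $\sup R>0$ unless $C=uv$.

**(iv)** $R$ is constant if and only if $C$ is Gaussian.

*Proof.* For (i), apply Theorem 3.4(i) to $C$ and to its reflection. For (ii), exchange the roles of the two copulas. If $R\ge1$ everywhere, we may reflect so that $C$ is increasing. Then (ii) with $\rho\uparrow1$ gives $C=\min(u,v)$, which is not regular. If $R\le0$, then (i) gives $C=uv$. This proves (iii). A constant value of $R$ therefore lies in $[0,1)$, and (iv) follows from (i) and (ii), after a reflection if necessary. ∎

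Part (iii) is a form of regression to the mean. No regular law has forward and backward quantile curves that coincide everywhere, since this would mean $R\equiv1$.

### 3.3 Realizability of the QPE Product

The two QPEs cannot be chosen separately, because they satisfy a compatibility equation (Appendix B.1). Their product is subject to no such condition.

**Theorem 3.6 (Main Theorem).** For every smooth $k:S\to(0,1)$, exactly two regular copulas have $R=k$. One is increasing and the other is decreasing.

The function $k$ may oscillate, or approach $0$ or $1$ at any rate, near $\partial S$. Denote the increasing solution by $C^k$.

**Corollary 3.7.** The map $k\mapsto C^k$ is an order-preserving bijection from the smooth functions $S\to(0,1)$ onto the increasing copulas with $0<R<1$. It sends the constant $\rho^2$ to $G_\rho$ for $0<\rho<1$, and
$$\|C^k-C^{k'}\|_\infty\le 8^{-1/2}\,\big\|\operatorname{artanh}\sqrt k-\operatorname{artanh}\sqrt{k'}\big\|_\infty .$$

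*Proof.* Only the inequality remains. Divide the segment from $z$ to $z'$ into $n$ equal steps, and realize each intermediate function by Theorem 3.6. Theorem 3.4(ii) gives the bound $8^{-1/2}\,n\sinh(\|z-z'\|_\infty/n)$. Let $n\to\infty$. ∎

The constant cannot be reduced below $1/(2\pi)$, because $G_\rho(\frac12,\frac12)=\frac14+\frac{\arcsin\rho}{2\pi}$.

## 4 The QPE Product for Bivariate Dependence

### 4.1 Consequences for Cause-Effect Orientation

**Corollary 4.1 (The Product Determines Its Factors).** For a regular law with $0<R<1$, the margins, the QPE product and the common sign of the QPEs determine the law, and hence each QPE. If the sign is positive, the copula is exchangeable if and only if $R(u,v)=R(v,u)$.

*Proof.* Apply the uniqueness in Theorem 3.6. For the second claim, note that $C(v,u)$ has product $R(v,u)$. ∎

An orientation criterion that is invariant under increasing transformations of each variable sees only the copula. Membership in the post-nonlinear class is an example. For increasing copulas with $0<R<1$, such a criterion is a functional of $R$, and it cannot orient an edge whose $R$ is symmetric.

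Corollary 3.5(iv) also extends the rigidity behind linear non-Gaussian models. If a linear additive noise model holds in both directions, both QPEs are constant, so the copula is Gaussian. The normal scores $\alpha(x),\beta(y)$ then satisfy $\rho\,\alpha'(x)/\beta'(y)=\text{const}$, and are affine when $\rho\ne0$. This recovers the smooth bivariate case of the Darmois–Skitovich theorem. For the copula to be Gaussian, it is enough that the product be constant.

### 4.2 The Connection with Global Dependence Coefficients

Let $\rho_{\max}=\sup_{f,g}\operatorname{Corr}(f(X),g(Y))$ be the maximal correlation, and let $\chi^2=\iint c^2-1$.

**Theorem 4.2.** Let $C$ be increasing.

**(i)** $\inf R\le\rho_{\max}^2\le\sup R$.

**(ii)** If $\sup R<1$, then $\chi^2<\infty$, and Pearson's squared contingency coefficient is an average of $R$:
$$\frac{\chi^2}{1+\chi^2}=\frac{\iint c^2R}{\iint c^2}.$$

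The number $\rho_{\max}^2$ is the $L^2$ convergence rate of the two-block Gibbs sampler (Liu et al., 1994). Coupling two chains through their quantiles gives the contraction factor $\sup\psi_{Y|X}\cdot\sup\psi_{X|Y}$. Part (i) replaces this product of suprema by the supremum of the product. For $G_\rho$ with $\rho>0$ and uniform margins, the former is infinite and the latter is exact.

## 5 The QPE Product for Multivariate Dependence

For a regular vector $\boldsymbol X=(X_1,\dots,X_d)$, let $\Psi_{ij}$ be the component of $\boldsymbol\psi_{X_i|\boldsymbol X_{-i}}$ in direction $x_j$.

**Theorem 5.1.** The products $\Psi_{ij}\Psi_{ji}$, $i\ne j$, are all constant if and only if $\boldsymbol X$ has a Gaussian copula. They are then its squared partial correlations.

## 6 Conclusion

Within $(0,1)$, the product of the forward and backward QPE can be prescribed freely, and together with a sign it determines the copula. This range is a real restriction. The copula $uv+a(u)b(v)$, where $a,b$ vanish at the endpoints and $|a'|,|b'|<1$, has $R=aa''bb''/(1+a'b')^2$, which can take any real value at a given point. Corollary 3.5(i), (iii), (iv) and Theorem 5.1 need no monotonicity assumption, but we do not characterize the products that leave $(0,1)$. We also do not know whether $\rho_{\max}^2\le\sup R$ holds without monotone dependence. All results concern population distributions, and estimation of $R$ is left open.

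## A Proofs for Sections 3.1 and 3.2

**Proof of Proposition 3.3.** Concavity in $u$ and $C\le\min(u,v)$ give
$$\frac{v-u}{1-u}\le\frac{v-C}{1-u}\le C_u\le\frac Cu\le\frac vu,\tag{2}$$
and symmetrically for $C_v$. Hence $C_u(u,\cdot)$ is an increasing bijection of $(0,1)$ for every $u$. Each level set $\{C_u=s\}$ is a graph $v=Q_s(u)$ over $(0,1)$ with slope $\psi$, and
$$\frac{d}{du}C_v(u,Q_s(u))=c+\psi C_{vv}=c(1-R)>0.$$
Thus $\nabla C$ is injective. Its Jacobian is $-c^2(1-R)$, which gives (1).

The pair $(U_Y,U_X)$ has uniform margins, and its density at $\nabla C(u,v)$ is $1/(c(1-R))$. Therefore $I(U_Y;U_X)=-\mathbb E\log(c(1-R))$, while $I(X;Y)=\mathbb E\log c$. Both log-densities have integrable negative parts, so the expectations can be added. ∎

**Lemma A.1.** Let $C,W$ be $C^2$ functions. Suppose that at some point $D^2C\le D^2W$, that $W_{uu},W_{vv}\le0$, and that $c=C_{uv}$ and $c'=W_{uv}$ are positive. Then $\varrho=\sqrt{C_{uu}C_{vv}}/c$ and $\varrho'=\sqrt{W_{uu}W_{vv}}/c'$ are real, and
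$$|c-c'|\le\varrho c-\varrho'c',\qquad \det D^2(C-W)\le(\varrho c-\varrho'c')^2-(c-c')^2.$$
If $\varrho\le1$, then $\varrho\ge\varrho'$.

*Proof.* We have $a=-C_{uu}\ge a'=-W_{uu}\ge0$ and $b=-C_{vv}\ge b'=-W_{vv}\ge0$. Semidefiniteness and the AM–GM inequality give
$$(c-c')^2\le(a-a')(b-b')\le\big(\sqrt{ab}-\sqrt{a'b'}\big)^2,$$
which yields both inequalities. If $\varrho<\varrho'$ and $\varrho\le1$, then $\varrho c-\varrho'c'<\varrho(c-c')\le|c-c'|$, a contradiction. ∎

**Proof of Theorem 3.4.** The function $w=C-C'$ vanishes on $\partial S$. Suppose it has a maximum $\mu>0$ at $p_0=(u_0,v_0)$, and let $E=\{D^2w\le0\}\subset S$.

If $\xi\cdot(p_0-p)<\mu$ for all $p\in\partial S$, then $w(p)-\xi\cdot p$ has an interior maximum, so $\xi\in\nabla w(E)$. These $\xi$ include the open quadrilateral with vertices
$$(\mu/u_0,0),\quad(0,\mu/v_0),\quad(-\mu/(1-u_0),0),\quad(0,-\mu/(1-v_0)).$$
Its area is at least $8\mu^2$. By the area formula,
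$$8\mu^2\le\iint_E\det D^2w.\tag{3}$$

Apply Lemma A.1 on $E$ with $W=C'$. In case (i), $0\le\varrho c-\varrho'c'\le\varrho(c-c')\le|c-c'|$. The determinant is then nonpositive, contradicting (3).

In case (ii), the lemma gives $z\ge z'$ on $E$. Maximizing its determinant bound over $c'$ gives
$$\det D^2w\le c^2\frac{(\varrho-\varrho')^2}{1-\varrho'^2}=c^2(1-R)\sinh^2(z-z').$$
Combine this with (1) and (3). ∎

## B Proof of Theorem 3.6

Uniqueness follows from Theorem 3.4(i) and reflection. The decreasing solution is the reflection of the increasing solution for $k(u,1-v)$, so it suffices to construct an increasing one. We first do this when $k$ is constant near $\partial S$, and then pass to a limit.

### B.1 Reduction to a Scalar Equation

Put $m=1/(1-k)$ and $n=km$. For smooth $\psi>0$, let $\tilde\psi=k/\psi$. Given a smooth $c>0$, a function $H$ on $S$ with
$$D^2H=c\begin{pmatrix}-\psi&1\\1&-\tilde\psi\end{pmatrix}\tag{4}$$
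exists if and only if $c_u+(\psi c)_v=0$ and $c_v+(\tilde\psi c)_u=0$. These are the continuity equations of Xi et al. (2025) and Chen et al. (2025), one for each direction. They are equivalent to
$$\nabla\log c=-(P,\tilde P),\qquad P=m(\psi_v-\psi\tilde\psi_u),\qquad\tilde P=m(\tilde\psi_u-\tilde\psi\psi_v).\tag{5}$$
So $c$ and $H$ exist if and only if $\mathcal E[\psi]:=P_v-\tilde P_u$ vanishes. Exchanging $(u,\psi)$ with $(v,\tilde\psi)$, and transposing $k$, changes the sign of $\mathcal E$.

With $f=\log\psi$,
$$\mathcal E=\operatorname{div}\big(A(f)\nabla f+B(f)\big),\qquad A(f)=\begin{pmatrix}ne^{-f}&n\\n&me^f\end{pmatrix},\qquad B(f)=-mk_u\begin{pmatrix}e^{-f}\\1\end{pmatrix}.\tag{6}$$
The matrix $A$ is positive definite, since $\det A=n$. The De Giorgi–Nash and Schauder estimates (Gilbarg & Trudinger, 2001, Chapters 6 and 8) give the following fact.

**(Reg)** A bounded weak solution $f$ of $\mathcal E=0$ on $\Omega\Subset S$ is smooth. On each compact subset of $\Omega$, each derivative of $f$ is bounded in terms of $\sup_\Omega|f|$ and $k|_\Omega$.

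### B.2 Products That Are Constant Near the Boundary

**Lemma B.1.** If $k$ is constant outside a square $K_0=[\delta,1-\delta]^2$, then some increasing copula has $R=k$.

*Proof.* **Step 1: barriers.** Let $\eta(u)=u(1-u)$ and
$$g(v)=-v\log v-(1-v)\log(1-v)+\cosh(\lambda/2)-\cosh\big(\lambda(v-\tfrac12)\big).$$
Then $g\ge\eta$ and $g''\le-1/\eta\le-1/g$, and $\int dv/g$ diverges at both endpoints. On $K_0$, for some $N$ independent of $\lambda$,
$$(mg')_v\le m\big[N-\lambda(\lambda-N)\cosh(\lambda(v-\tfrac12))\big].$$
Fix $\lambda$ so that this is negative, both for $k$ and for its transpose.

For $\overline\psi=Mg(v)/\eta(u)$ with $M\ge1$, writing $g=g(v)$ and $\eta=\eta(u)$,
$$\mathcal E[\overline\psi]=\frac{M(mg')_v}{\eta}-\frac{(m(k\eta)_u)_v}{\eta}-\frac{(m(k\eta)_u)_u}{Mg}+\frac{n_ug'}{g}.$$
Outside $K_0$ this equals $Mmg''/\eta+2n/(Mg)\le(m/g)(2/M-4M)<0$. On $K_0$ it is negative for large $M$. By symmetry, $\underline\psi=k\,\eta(v)/(Mg(u))$ satisfies $\mathcal E[\underline\psi]>0$ for large $M$. Also $\underline\psi\le\overline\psi$. Let $\underline f\le\overline f$ be their logarithms.

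**Step 2: a solution between the barriers.** Let $\Omega\Subset S$ be an open square, and let $T$ truncate a function to $[\underline f,\overline f]$. For $h\in L^2(\Omega)$, let $f\in\overline f+H_0^1(\Omega)$ solve
$$\operatorname{div}\big(A(Th)\nabla f+B(Th)\big)=0.$$
The coefficients are bounded and elliptic uniformly in $h$. So $h\mapsto f$ is continuous in $L^2$ and its range is bounded in $H^1$. Schauder's theorem gives a fixed point $f$.

Test its equation and the inequality $\mathcal E[\overline\psi]<0$ against $w=(f-\overline f)_+$. Since $Tf=\overline f$ on $\{w>0\}$, subtraction gives $\iint A(\overline f)\nabla w\cdot\nabla w\le0$. Hence $f\le\overline f$, and likewise $f\ge\underline f$. Thus $f$ solves $\mathcal E=0$.

Exhausting $S$ and using (Reg), we obtain a smooth solution on $S$ with
$$0<\psi\le Mg(v)/\eta(u),\qquad 0<\tilde\psi\le Mg(u)/\eta(v).\tag{7}$$
Take $c$ and $H$ as in (4), with $\nabla H(\frac12,\frac12)=0$.

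**Step 3: constant margins.** By (7) and the divergence of $\int dv/g$, every solution of $dv/du=\psi$ extends to all $u\in(0,1)$. The function $H_u$ is constant along these curves. Hence the range $(s_-,s_+)$ of $H_u(u,\cdot)$ does not depend on $u$. Likewise, the range $(t_-,t_+)$ of $H_v(\cdot,v)$ does not depend on $v$.

**Step 4: finite mass.** Suppose $s_+=\infty$. By monotone convergence, $H(\frac34,v)-H(\frac12,v)\to\infty$ as $v\to1$. The concave function $H(\frac34,\cdot)$ is bounded above, so $H(\frac12,v)\to-\infty$. This forces $t_-=-\infty$.

Conversely, suppose $t_-=-\infty$. Then $H(u,\frac12)-H(u,\frac14)\to-\infty$ as $u\to0$, so $H(u,\frac12)\to-\infty$, which forces $s_+=\infty$. Under either assumption, therefore, both $H(\frac12,1^-)$ and $H(0^+,\frac12)$ equal $-\infty$.

On $\{u\le\frac12\le v\}$ we have $H_u\ge0\ge H_v$, and so
$$H(u,v)\le\min\{H(\tfrac12,v),H(u,\tfrac12)\}\le H(\tfrac12,\tfrac12).$$
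Thus, on the triangle $S\cap\{v-u\ge\frac12\}$, $H$ is bounded above and tends to $-\infty$ uniformly at the two legs. For large $b$, the function $H+b(v-u)$ has a maximum in the interior of the triangle. This contradicts $\det D^2H=-c^2(1-k)<0$.

So $s_+$ and $t_-$ are finite. The same argument for $H(1-u,1-v)$ handles $s_-$ and $t_+$. By Tonelli's theorem, $s_+-s_-=\iint c=t_+-t_-$. Rescale $H$ so that this number is $1$. Then $c$ is the density of a copula $C$ with $\nabla C=\nabla H-(s_-,t_-)$. By (4), $C$ is increasing and $R=k$. ∎

### B.3 An Interior Estimate

**Lemma B.2.** Let $C$ be increasing with $0<R=k<1$, and let $K\subset S$ be a compact rectangle. Let $\zeta:[0,1]^2\to[0,1]$ be smooth, and suppose that $\omega=\zeta(u,C_v)$ vanishes on $\partial K$. Then $\max_K\omega\psi$ is bounded in terms of $\|\zeta\|_{C^2}$, $\|k\|_{C^2(K)}$, $\min_Kk$ and $\max_Kk$ alone.

*Proof.* Constants $N$ depend only on the listed quantities. Define an elliptic operator and its associated gradient norm by
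$$\mathcal L=\partial_{vv}+\frac{2k}{\psi}\partial_{uv}+\frac{k}{\psi^2}\partial_{uu},\qquad |Dw|^2=(1-k)w_v^2+k\Big(w_v+\frac{w_u}{\psi}\Big)^2.$$
The latter is comparable to $w_v^2+w_u^2/\psi^2$. Put $s=C_u$ and $t=C_v$, both in $(0,1)$. Then
$$|Dv|=1,\qquad|Du|^2=\frac k{\psi^2},\qquad|Ds|^2=(1-k)c^2,\qquad|Dt|^2=\frac{k(1-k)c^2}{\psi^2}.$$
Differentiating $C_{uu}C_{vv}=kc^2$ and dividing by $C_{uu}=-\psi c$ gives
$$\mathcal Ls=-k_uc/\psi,\qquad\mathcal Lt=-k_vc/\psi.$$
Expanding (6) and dividing by $m\psi$ gives, wherever $\psi\ge1$,
$$\mathcal Lf=\frac{kf_u^2}{\psi^2}-f_v^2+O\Big(|f_v|+\frac{|f_u|}\psi+\frac1\psi\Big)\ge-N\Big(|Df|^2+|Df|+\frac1\psi\Big).\tag{8}$$

Let $h=e^{\lambda v}+s^2$. Consider a positive maximum of $\omega\psi e^{\sigma h}$ on $K$, with $\lambda,\sigma>0$ to be chosen. It is attained in the interior. Since $h$ is bounded in terms of $\lambda$, it suffices to bound $\epsilon=1/(\omega\psi)$ from below at that point. We may assume $\epsilon\le1$, so that $1/\psi\le\epsilon\le1$. The identities above give
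$$|D\log\omega|\le N\epsilon(1+c),\qquad\mathcal L\log\omega\ge-N\epsilon(1+c)^2,$$
$$|Dh|\le\lambda e^{\lambda v}+2c,\qquad\mathcal Lh\ge\lambda^2e^{\lambda v}+2(1-k)c^2-Nc.$$
The gradient of $f+\log\omega+\sigma h$ vanishes at the maximum, so $|Df|\le\sigma|Dh|+N\epsilon(1+c)$. By (8),
$$0\ge\mathcal L(f+\log\omega+\sigma h)\ge\sigma\big(\mathcal Lh-N|Dh|\big)-N\sigma^2|Dh|^2-N\epsilon(1+c)^2,$$
with $N$ independent of $\lambda$ and $\sigma$.

Let $\delta=\frac12\min_K(1-k)$. Choose $\lambda$ so large that $\mathcal Lh-N|Dh|\ge\delta(1+c)^2$ for every value of $c>0$. Then choose $\sigma$ so small that $N\sigma|Dh|^2\le\frac\delta2(1+c)^2$ for every $c>0$. It follows that $\epsilon\ge\sigma\delta/(2N)$. ∎

### B.4 Passing to the Limit

Choose smooth $k_j:S\to(0,1)$ that equal $\frac12$ near $\partial S$ and agree with $k$ on each compact set for large $j$. Let $C^j$ be the copulas given by Lemma B.1. Copulas are uniformly Lipschitz, so a subsequence converges uniformly to a copula $C$ that is concave in each variable. The first two steps below make Lemma B.2 applicable uniformly in $j$.

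**Step 1: $C<\min(u,v)$ on $S$.** Fix $(u_0,v_0)\in S$, with $v_0\le u_0$ by symmetry. Choose a smooth $\gamma$ on $[0,1]$ with
$$\gamma'>0,\qquad\gamma(0)>0,\qquad\gamma(u_0)<v_0,\qquad\gamma(1)>1.$$
The compact set $E=\{(u,v)\in\overline S:\gamma(u)\le v\le u+\sigma\}$ misses $\partial S$ when $\sigma=0$, and hence for some $\sigma>0$. Put
$$W=v-\sigma e^{-\lambda}\big(e^{\lambda(v-\gamma(u))}-1\big).$$
Then $W_{vv}<0<W_{uv}$ and $W_{uu}W_{vv}/W_{uv}^2=1-\gamma''/(\lambda\gamma'^2)$. Fix $\lambda$ so large that this ratio exceeds $\max_Ek$. In particular $W_{uu}<0$.

At a positive maximum of $C^j-W$ on $\overline S$, we would have $W<\min(u,v)$, which places the point in $E$. For large $j$ this contradicts the last assertion of Lemma A.1. Thus $C\le W$, and $W(u_0,v_0)<v_0$.

**Step 2: for $(u_0,v_0)\in S$, the section $C(u_0,\cdot)$ is affine on neither $[0,v_0]$ nor $[v_0,1]$.** By passing to survival copulas, it suffices to treat $[0,v_0]$. Suppose the section is affine there. Let $\varphi\ge0$ be smooth with compact support in $(0,v_0)$. For small $h>0$, put
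$$d_i(v)=\frac{C(u_0+ih,v)-C(u_0+(i-1)h,v)}h\in[0,1],\qquad i=1,2,3.$$
Integrate over the strip $u_0+h\le u\le u_0+2h$. As $j\to\infty$,
$$\iint\varphi\,C^j_{uv}\to-h\int\varphi'd_2,\qquad\limsup\iint\varphi\,|C^j_{uu}|\le\int\varphi\,(d_1-d_3),$$
$$\iint\varphi\,|C^j_{vv}|\to-\iint\varphi''(v)\,[C(u,v)-C(u_0,v)]\le2h^2\|\varphi''\|_1.$$
The second relation uses concavity in $u$. The third uses the affine section and the Lipschitz bound.

Let $\kappa>0$ be a lower bound for $k$ near $\{u_0\}\times\operatorname{supp}\varphi$. The equation $C^j_{uu}C^j_{vv}=k_j(C^j_{uv})^2$ and the Cauchy–Schwarz inequality give
$$\kappa\Big(\int\varphi'd_2\Big)^2\le2\|\varphi''\|_1\int\varphi\,(d_1-d_3).$$
As $h\downarrow0$, each $d_i$ tends to the right derivative $s(v)=\partial_u^+C(u_0,v)$. Hence $\int\varphi's=0$ for all such $\varphi$, and the nondecreasing function $s$ is constant on $(0,v_0)$. Concavity gives $0\le s(v)\le v/u_0$, so this constant is zero. Then $C(u_0,v)=C(1,v)=v$ for $v<v_0$, contradicting Step 1.

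**Step 3: local bounds on the QPEs.** Fix $(u_0,v_0)\in S$. By Step 2, $C(u_0,\cdot)$ has points of differentiability $v_1<v_2<v_0<v_3<v_4$ in $(0,1)$ with slopes $t_1>t_2\ge t_3>t_4$. Let $3\epsilon=\min(t_1-t_2,t_3-t_4)$.

The derivative of a concave function lies between its one-sided difference quotients. So there is $r>0$ such that $|C^j_v(u,v_i)-t_i|<\epsilon$ for $|u-u_0|\le r$, all $i$ and all large $j$. Take $\zeta(u,t)=\zeta_1(u)\zeta_2(t)$ with smooth cutoffs such that:

- $\zeta_1=1$ near $u_0$, and $\zeta_1=0$ for $|u-u_0|\ge r$;
- $\zeta_2=1$ on $[t_3-\epsilon,t_2+\epsilon]$, and $\zeta_2=0$ outside $(t_4+\epsilon,t_1-\epsilon)$.

Then $\zeta(u,C_v^j)$ vanishes on the boundary of $[u_0-r,u_0+r]\times[v_1,v_4]$ and equals $1$ on a fixed neighbourhood of $(u_0,v_0)$. Lemma B.2 bounds the QPE $\psi^j$ of $C^j$ there, uniformly in large $j$. By symmetry, $\tilde\psi^j=k_j/\psi^j$ is locally uniformly bounded too. Hence so is $|\log\psi^j|$.

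**Step 4: conclusion.** By (Reg) and (5), all derivatives of $\log\psi^j$ and all derivatives of positive order of $\log c^j$ are locally uniformly bounded. The mass of $c^j$ on $[\frac18,\frac78]^2$ lies in $[\frac12,1]$, so $\log c^j$ itself is locally uniformly bounded. By (4), $C^j\to C$ smoothly on compact subsets of $S$, and $c>0$. Thus $C$ is an increasing regular copula with $R=k$. ∎

## C Proofs for Sections 4 and 5

**Proof of Theorem 4.2.** (i) By Hoeffding's covariance formula, the covariance of two nondecreasing functions is monotone in the copula. Applying this to the normal scores and using Corollary 3.5(ii) gives the lower bound.

For the upper bound we may assume $\rho^2=\sup R<1$. We use the reduction to monotone functions familiar from Yu (2008). Let $Tg=\mathbb E[g(Y)\mid X]$ act on centred square-integrable functions, so that $\rho_{\max}=\|T\|$. Since $C$ is increasing, $T$ and $T^*$ preserve bounded nondecreasing functions. The maximal correlation of $G_\rho$ is $\rho$ (Gebelein, 1941). So for such functions $f,g$, Corollary 3.5(i) gives
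$$\langle f,Tg\rangle=\operatorname{Cov}_C(f,g)\le\operatorname{Cov}_{G_\rho}(f,g)\le\rho\|f\|\|g\|.$$
Taking $f=Tg$ yields $\|Tg\|\le\rho\|g\|$, and likewise for $T^*$. Hence $\|(T^*T)^ng\|\le\rho^{2n}\|g\|$ for all $n$. The spectral projection of $T^*T$ onto $(\rho^2,1]$ therefore annihilates every such $g$. These functions span a dense subspace, so $\|T\|\le\rho$.

(ii) By (1), it suffices to show that $\nabla C$ is onto $S$. Indeed, then $\iint c^2(1-R)=1$, so $\iint c^2<\infty$ and $\iint c^2R=\chi^2$.

Fix $s\in(0,1)$. The function $t(u)=C_v(u,Q_s(u))$ is increasing. Suppose $t(0^+)>0$, and put $\delta=\min(s,t(0^+))$ and $w=\max(u,Q_s(u))$. By (2) and its analogue for $C_v$,
$$\delta w\le C(u,Q_s(u))\le\min\{u,G_\rho(w,w)\}.$$
So $w\to0$ as $u\to0$, while $G_\rho(w,w)\ge\delta w$. This contradicts $G_\rho(w,w)=o(w)$ (Sibuya, 1960). Hence $t(0^+)=0$, and the survival copula gives $t(1^-)=1$. ∎

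**Proof of Theorem 5.1.** The products are invariant under increasing transformations of the coordinates. A Gaussian vector with precision matrix $\Omega$ has $\Psi_{ij}=-\Omega_{ij}/\Omega_{ii}$. This proves one direction and identifies the constants.

Conversely, suppose the products are constant. Given the other coordinates, $(X_i,X_j)$ has QPEs $\Psi_{ij}$ and $\Psi_{ji}$. By Corollary 3.5(iv), its copula is $G_{\rho_{ij}}$ with $\rho_{ij}^2=\Psi_{ij}\Psi_{ji}<1$. If this number is nonzero, the continuous function $\Psi_{ij}$ has a fixed sign. So $\rho_{ij}$ does not depend on the conditioning values.

Let $Z_i=\Phi^{-1}(F_{X_i|\boldsymbol X_{-i}})$. Let $\alpha,\beta$ be the normal scores of $x_i,x_j$ given the remaining $d-2$ coordinates. Then
$$Z_i=\frac{\alpha-\rho_{ij}\beta}{\sqrt{1-\rho_{ij}^2}},\qquad Z_j=\frac{\beta-\rho_{ij}\alpha}{\sqrt{1-\rho_{ij}^2}},$$
so $Z_i+\rho_{ij}Z_j$ does not depend on $x_j$.

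Let $\boldsymbol K$ be the symmetric matrix with unit diagonal and off-diagonal entries $-\rho_{ij}$, and let $\boldsymbol K_j$ be its columns. We have shown that $\partial_j\boldsymbol Z=d_j\boldsymbol K_j$, where $d_j=\partial_jZ_j>0$. Equality of mixed partials gives $(\partial_id_j)\boldsymbol K_j=(\partial_jd_i)\boldsymbol K_i$ for $i\ne j$. These two columns are linearly independent because $|\rho_{ij}|<1$, so $d_j$ depends only on $x_j$.

Thus $\boldsymbol Z=\boldsymbol K\boldsymbol g(\boldsymbol x)+\boldsymbol b$, where $g_j$ is a function of $x_j$ with $g_j'=d_j$. Each $g_j$ is onto $\mathbb R$, since $Z_j$ ranges over $\mathbb R$ as $x_j$ varies. The vector $\boldsymbol g(\boldsymbol X)$ has conditional distribution functions $\Phi((\boldsymbol K\boldsymbol w+\boldsymbol b)_j)$. Its density $q$ therefore satisfies $\nabla\log q=-(\boldsymbol K\boldsymbol w+\boldsymbol b)$ on $\mathbb R^d$. Being integrable, $q$ is Gaussian. ∎
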